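# Federated Online Prediction from Experts without a Trusted Server: Optimal Speed-ups and the Cost of a Common Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Huang and Yang showed that $m$ clients facing realizable oblivious losses can divide the privacy cost of prediction from $d$ experts by $m$. Their server sees exact sums of local losses. We determine how much of this speed-up survives when the messages must also be differentially private. If some expert has loss at most $L^\star$ at every client, the minimax per-client regret over $T$ rounds is
$$\tilde\Theta\Big(\min\Big\{T,\ 1+\sqrt{L^\star}+\tfrac1\varepsilon\min\big\{1,\sqrt{d/m}\big\}\Big\}\Big).$$
Up to logarithmic factors, collaboration gives nothing until the clients outnumber the experts, and it then divides the privacy cost by $\sqrt{m/d}$. The lower bound allows approximate privacy and unrestricted interaction, and the upper bound satisfies pure privacy. We also determine the pure-privacy rate when all clients must play the same expert. It can be polynomially larger: on realizable losses, two such clients suffer regret $\Omega(\min\{T,d/\varepsilon\})$, while each would suffer $\tilde O(1/\varepsilon)$ alone.

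## 1 Introduction

In federated online prediction from experts (OPE), each of $m$ clients repeatedly chooses one of $d$ experts and then observes its own loss vector. A server helps the clients compete with the best single expert for their pooled losses.

Gao, Huang and Yang [1] introduced this problem under differential privacy (DP). Their largest speed-up concerns oblivious adversaries in the realizable setting, where their algorithm Fed-SVT reduces the privacy cost from $\tilde O(1/\varepsilon)$ to $\tilde O(1/(m\varepsilon))$. They emphasize private messages as a goal for stochastic losses, but Fed-SVT protects only the selected experts. This leaves the following question.

> *Against oblivious adversaries, how large a speed-up is possible if everything the server sees must be private?*

We answer it for all parameters, up to logarithmic factors. Throughout, $\gamma=\sqrt{d/m}$.

- **A limit on collaboration.** Even on realizable losses, the regret is $\Omega(\min\{T,\ln(1+\gamma)/\varepsilon\})$. For $m\le d^{0.99}$ this is $\Omega(\min\{T,\log d/\varepsilon\})$, with no dependence on $m$.

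- **A matching algorithm under pure DP.** Our algorithm Fed-Residual has regret $\tilde O(1+\sqrt{L^\star}+\min\{1,\gamma\}/\varepsilon)$. It rests on a dichotomy. Either the pooled losses of the competitive experts can be estimated accurately, or the clients differ so much that learning separately overtakes every single expert.

- **The cost of a common expert.** Both algorithms in [1] give all clients the same prediction. We determine the pure-DP minimax regret under this restriction. It can be far worse than not collaborating at all.

Table 1 compares the bounds. Earlier work is discussed in Appendix A.

**Table 1: Per-client regret against oblivious adversaries under $\varepsilon$-DP.** All rates are capped at $T$.

| Server | Actions | Regret | Reference |
|---|---|---|---|
| None ($m=1$) | – | $O((\log^2d+\log d\log T)/\varepsilon)$ if $L^\star=0$ | [2] |
| None ($m=1$) | – | $\tilde O(\sqrt T+1/\varepsilon)$ | [3] |
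| Trusted | Common | $\tilde O(1+L^\star+1/(m\varepsilon))$ | [1] |
| Untrusted | Individual | $\tilde\Theta(1+\sqrt{L^\star}+\min\{1,\gamma\}/\varepsilon)$ | **Theorems 1, 3** |
| Untrusted ($m\ge2$) | Common | $\tilde\Theta\big(1+\sqrt{L^\star}+\frac{\gamma^2}{\varepsilon}+\frac\gamma\varepsilon\sqrt{1+\min\{\varepsilon L^\star,d\}}\big)$ | **Theorems 2, 4** |

## 2 Preliminaries

**Federated OPE.** Let $d\ge2$ and $\varepsilon\in(0,1]$. The adversary fixes losses $l_{i,t}\in[0,1]^d$ in advance. In round $t$, client $i$ plays $x_{i,t}\in[d]$ and then sees $l_{i,t}$. Write $L_i(j,t)=\sum_{s\le t}l_{i,s}(j)$, and let a bar denote the average over clients. The regret is
$$\mathbb E\Big[\frac1m\sum_{i,t}l_{i,t}(x_{i,t})\Big]-\min_j\bar L(j,T).$$
For a known $L^\star\in[0,T]$, the losses are *$L^\star$-realizable* if some $j$ satisfies $L_i(j,T)\le L^\star$ for all $i$. The case $L^\star=0$ is the realizable setting, and $L^\star=T$ imposes no restriction.

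**Communication model.** The parties may exchange any finite number of messages between rounds. A client's messages and actions depend on its own past losses, its own coins and the public history. The *transcript* $W$ contains the public coins, all messages and all actions. A protocol uses a *common expert* if $x_{1,t}=\dots=x_{m,t}$ in every round.

**Definition 1 (Private transcript).** A protocol is $(\varepsilon,\delta)$-private if, for all loss sequences $\mathcal S,\mathcal S'$ differing in one vector $l_{i,t}$ and all events $\mathcal O$,
$$\mathbb P[W(\mathcal S)\in\mathcal O]\le e^\varepsilon\,\mathbb P[W(\mathcal S')\in\mathcal O]+\delta.$$
It is $\varepsilon$-private if $\delta=0$.

This is the definition in [1] with the messages added to the output.

**Notation.** Put $\Lambda=\lceil\log_2(4mdT)\rceil$. Tildes hide fixed powers of $\Lambda$. "With high probability" (w.h.p.) means with failure probability at most $(4mdT)^{-c}$, where the constant $c$ can be made as large as needed. Such failures add $O(1)$ to the regret. For $V\ge0$, define
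$$\Psi(V)=1+\frac{\gamma^2}{\varepsilon}+\frac{\gamma}{\varepsilon}\sqrt{1+\min\{\varepsilon V,d\}}.$$

## 3 Federated OPE with an Untrusted Server: Lower Bounds

Realizability provides one expert that is perfect for everybody. However, each client may have many other perfect experts of its own. It cannot tell which one is shared, and it cannot afford to describe them all.

**Theorem 1.** Let $\delta\le\varepsilon/\sqrt{md}$. Every $(\varepsilon,\delta)$-private protocol has, on some $L^\star$-realizable sequence, regret
$$\Omega\Big(\min\Big\{T,\ 1+\sqrt{L^\star}+\frac{\ln(1+\sqrt{d/m})}{\varepsilon}\Big\}\Big).$$

**Remark 1.** For $m\le d$, the condition on $\delta$ follows from the condition $\delta\le\varepsilon/d$ in the realizable lower bound of [1]. Theorem 1 shows that the $m$-fold speed-up of Fed-SVT cannot be obtained with private messages.

*Proof sketch.* Each client receives a random set of zero-loss decoys for $k$ rounds, and one shared expert is planted in every set. The decoys have density about $e^{-k\varepsilon}$. This is low enough that a client rarely finds one privately. It is also high enough to hide the shared expert. The full proof is in Appendix B.2.

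**Theorem 2.** Let $m\ge2$. Every $\varepsilon$-private protocol using a common expert has, on some $L^\star$-realizable sequence, regret $\tilde\Omega(\min\{T,\sqrt{L^\star}+\Psi(L^\star)\})$. On some realizable sequence, its regret is $\Omega(\min\{T,d/(m\varepsilon)\})$.

*Proof sketch.* The term $d/(m\varepsilon)$ comes from set intersection between two groups of clients. The term involving $\varepsilon L^\star$ comes from an expert that is good for slightly more than half of the clients. The full proof is in Appendix B.3.

## 4 Federated OPE with an Untrusted Server: Matching Algorithms

### 4.1 Intuition behind Algorithm Design

Under pure DP, a client can report one cumulative loss with error $\tilde O(1/\varepsilon)$, or all $d$ of them with error $\tilde O(d/\varepsilon)$. Assigning $m/d$ clients to each expert reduces the noise to the desired level $\gamma/\varepsilon$. The difficulty is sampling error, because the cumulative losses of different clients can be far apart.

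We let each client track a personal benchmark that it can nearly attain and that is nearly as good as its own best expert. Subtracting this benchmark leaves residuals bounded below by $-\tilde O(1/\varepsilon)$. If an expert has a small average residual, its average *absolute* residual is therefore also small, and sampling works. If every expert has a large average residual, the personal benchmarks have built a lead that pays for learning separately until the end.

### 4.2 Algorithm Design

Fed-Residual uses four routines, specified in Appendix C.

**Local.** A client privately selects $\tilde O(1)$ experts and switching times, which define its benchmark. It publishes an estimate $c_i(t)$ of the benchmark's loss and proposes actions that follow the benchmark. The errors due to privacy are at most a parameter $H=\tilde O(1/\varepsilon)$.

**Estimate.** Each client reports nested random sets of coordinates at different precisions. Using the offsets $c_i(t)$, the server computes estimates $\hat L(j,t)$ of $\bar L(j,t)$.

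**Global$(V)$.** The server uses $\hat L$ to select $\tilde O(1)$ experts and switching times, and proposes a common expert in every round. The parameter $V$ bounds the average absolute residual of the leading expert.

**Follow.** Exponential weights on noisy cumulative losses chooses among $\tilde O(1)$ options.

> **Algorithm 1: Fed-Residual**
>
> If $\gamma>1/(20\kappa)$, where $\kappa=\tilde O(1)$ is from Lemma 5, every client plays Local. Otherwise, run the following concurrently.
>
> 1. Run Local at every client, and run Estimate with the resulting offsets.
> 2. Let $t_0$ be the first time, if any, at which $\min_j\hat L(j,t)\ge\bar c(t)+6H$.
> 3. Option 1 uses the proposals of Local through round $t_0$, and those of a fresh copy of Local afterwards.
> 4. Option 2 uses the proposals of Global$(12H)$.
> 5. In each round, all clients play the option selected by Follow.

### 4.3 Theoretical Guarantees

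**Theorem 3.** Fed-Residual is $\varepsilon$-private. On $L^\star$-realizable losses, its regret is
$$\tilde O\Big(1+\sqrt{L^\star}+\frac{\min\{1,\sqrt{d/m}\}}{\varepsilon}\Big).$$

**Theorem 4.** Global$(L^\star)$ with zero offsets is $\varepsilon$-private and uses a common expert. On $L^\star$-realizable losses, its regret is $\tilde O(\sqrt{L^\star}+\Psi(L^\star))$.

Regret never exceeds $T$, so these bounds match Theorems 1 and 2. The proofs are in Appendix C.

**Remark 2 (Both options are needed).** Take $d=L^\star=T$, $m=T^{4/3}$ and $\varepsilon=T^{-2/3}$. Clients that do not communicate have regret $\Omega(T^{2/3})$, by the hard distribution of Theorem 1 for one client. Clients using a common expert have regret $\tilde\Omega(T^{2/3})$, by Theorem 2. Fed-Residual has regret $\tilde O(\sqrt T)$.

**Remark 3 (Comparison with [1]).** Theorem 2 of [1] states a lower bound of $\Omega(\min\{T,\log d/\varepsilon\})$ for general oblivious losses and every $m$. The example in Remark 2 contradicts that statement. The proof in [1] copies each loss vector to all clients, which multiplies the privacy parameter of the simulated single player by $m$. Our Theorem 1 recovers the stated rate for private transcripts when $m\le d^{0.99}$ and $\delta\le\varepsilon/d$. The non-private lower bound of [1] is unaffected.

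## 5 Conclusions

With private transcripts, the optimal speed-up of the privacy term against oblivious adversaries is $\max\{1,\sqrt{m/d}\}$, up to logarithmic factors. Attaining it throughout the parameter range under pure DP requires letting clients play different experts. Our upper bounds contain large powers of $\Lambda$ and use $\tilde O(d)$ scalars per client per round. We have not optimized either quantity.

## Appendix A: Related Work

**Private OPE.** Asi et al. [2] treated realizable losses for one player, and Li and Ye [4] obtained small-loss bounds. The principle that few distinct experts suffice, and the single-player rate $\tilde O(\sqrt T+1/\varepsilon)$, are due to [3]. Lemma 2 is a form of that principle with an explicit benchmark and approximate comparisons. We prove the form we need, and do not claim the single-player case as a contribution.

**Untrusted servers.** Definition 1 is a form of inter-silo record-level privacy [5]. Polynomial dependence on the dimension is known for locally private selection [6, 7], selection from noisy aggregates [8], and federated sparse estimation [9]. Those results concern one common output. In federated OPE, a client can instead use an expert that is good only for itself. This explains why the privacy term in Theorem 1 is logarithmic when $m<d$, and it is what Theorem 3 exploits.

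**Techniques.** Planting one coordinate follows Shamir's hide-and-seek problem [10]. Lemma 1 is a variant of the cut-and-paste inequalities of [11, 12], and the correlation argument in Appendix B.2 is of the fingerprinting type [13]. The first part of Appendix B.3 combines the disjointness argument of [14] with the privacy-to-information bound of [15]. The algorithms use tree counters [16], identically distributed counter errors [17], random isolation [19], and randomized telescoping sums [20].

## Appendix B: Proofs of the Lower Bounds

In the privacy lower bounds, client $i$ holds a vector $v_i\in\{0,1\}^d$. Its loss is $\mathbf 1-v_i$ in the first $k$ rounds and zero afterwards.

We use the *rectangle property*: given the inputs, $W$ has a density of the form $\prod_iq_i(w,v_i)$ with respect to a fixed measure. This follows by grouping the conditional densities of successive messages by sender. In particular, independent inputs remain independent given $W$.

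### B.1 Hiding one expert

Under $P_0$, let all bits $v_i(j)$ be independent Bernoulli$(p)$. Under $P_j$, let coordinate $j$ of every client be Bernoulli$(p')$ instead. Define
$$y_{ij}=\frac{p'-p}{p(1-p)}\big(\mathbb E_0[v_i(j)\mid W]-p\big)\ge-1,\qquad \phi(y)=\min\{y^2,|y|\},$$
and put $\Phi=\frac1d\sum_{i,j}\mathbb E_0\phi(y_{ij})$.

**Lemma 1.** Every function $x(W)\in[d]$ satisfies $\frac1d\sum_jP_j(x(W)=j)\le\frac1d+2\sqrt\Phi$.

*Proof.* Fix $j$, and put $s_j=\sum_i\mathbb E_0\phi(y_{ij})$. By conditional independence, the likelihood ratio of $W$ under $P_j$ relative to $P_0$ is $\prod_i(1+y_{ij})$. Similarly, $Z=\prod_i(1+y_{ij}/2)$ is the likelihood ratio when $p'$ is replaced by $(p+p')/2$.

We have $\mathbb E_0y_{ij}=0$, and $y/2-\ln(1+y/2)\le\phi(y)/2$ for $y\ge-1$. Hence $-\mathbb E_0\ln Z\le s_j/2$. Pinsker's inequality gives $\mathbb E_0(1-Z)_+\le\sqrt{s_j}/2$. Next,
$$\prod_i(1+y_{ij})=Z^2\prod_i\Big(1-\frac{y_{ij}^2}{(2+y_{ij})^2}\Big),\qquad \frac{y^2}{(2+y)^2}\le\min\{1,\phi(y)\}.$$
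It follows that
$$\Big(1-\prod_i(1+y_{ij})\Big)_+\le2(1-Z)_++\sum_i\phi(y_{ij}).$$
The total variation distance between the two transcript laws is thus at most $\min\{1,\sqrt{s_j}+s_j\}\le2\sqrt{s_j}$. Average over $j$, using Jensen's inequality and $\sum_jP_0(x(W)=j)=1$. ∎

### B.2 Proof of Theorem 1

**Step 1: non-private terms.** Give all clients identical losses. A single round in which one random expert has loss zero and the others have loss one forces regret at least $1/2$. Independent fair-coin losses for $\lfloor L^\star\rfloor$ rounds force regret $\Omega(\sqrt{\lfloor L^\star\rfloor})$. Together these give $\Omega(1+\sqrt{L^\star})$.

**Step 2: parameters.** Let $c=10^{-4}$ and set
$$k=\min\Big\{T,\Big\lfloor\frac{\ln(1+c\min\{\gamma,\gamma^{2/3}\})}{\varepsilon}\Big\rfloor\Big\},\qquad \lambda=e^{k\varepsilon},\qquad p=\frac1{10\lambda},\qquad p'=1.$$
Every $P_j$ is supported on realizable sequences. Changing $v_i$ changes at most $k$ records. By group privacy, $W$ is $(\ln\lambda,\delta')$-DP in $v_i$, with $\delta'=\delta(\lambda-1)/\varepsilon$. Our choices give
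$$\lambda(\lambda-1)^2\le2c^2\gamma^2,\qquad m\delta'\le c.\tag{1}$$

**Step 3: the shared expert is rarely found.** Fix $i$. Let $\tau_j(W)$ be $y_{ij}$ clipped to $[-1,1]$, so that $\tau_j^2\le\tau_jy_{ij}=\phi(y_{ij})$. Define
$$f(w,v)=\sum_j\tau_j(w)\Big(\frac{v(j)}p-1\Big),\qquad F=\mathbb E_0f(W,v_i)=\sum_j\mathbb E_0\phi(y_{ij}).$$
Under $P_0$, let $Q$ be the law of $W$, and let $Q_v$ be its law given $v_i=v$. These laws satisfy the $(\ln\lambda,\delta')$ inequality in both directions. Applying it to the positive and negative parts of $f$ gives
$$\mathbb E_{Q_v}f(\cdot,v)\le\mathbb E_Qf(\cdot,v)+(\lambda-1)\mathbb E_Q|f(\cdot,v)|+2\delta'\|f(\cdot,v)\|_\infty.$$
Average over $v$. On the right side, $v$ is independent of $W$, so $f$ has mean zero and second moment at most $F/p$. Also, $\mathbb E\|f(\cdot,v)\|_\infty\le2d$. Therefore
$$F\le(\lambda-1)\sqrt{F/p}+4d\delta',\qquad\text{so}\qquad F\le(\lambda-1)^2/p+8d\delta'.$$
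Summing over clients and using (1) gives $\Phi\le20c^2+8c$. By Lemma 1, for uniformly random $j$, each action equals $j$ under $P_j$ with probability at most $0.6$.

**Step 4: decoys are rarely found.** Under $P_j$, consider the event that $x_{i,t}\ne j$ and $v_i(x_{i,t})=1$. If the transcript were generated from an independent copy of $v_i$, this event would have probability at most $p$. By group privacy, its true probability is at most $\lambda p+\delta'\le0.1+c$.

Each of a client's first $k$ actions therefore has expected loss at least $1/4$. Some realizable sequence forces regret at least $k/4$. Finally,
$$\ln(1+c\min\{\gamma,\gamma^{2/3}\})\ge\tfrac{2c}3\ln(1+\gamma),$$
and Step 1 absorbs the rounding of $k$. ∎

### B.3 Proof of Theorem 2

Write $x_t$ for the common action.

**Step 1: the term $\gamma^2/\varepsilon$.** Split the clients into two groups of size at least $m/3$. All clients in the first group hold $v$, and all in the second hold $v'$. Take $k=\min\{T,\lfloor d/(256m\varepsilon)\rfloor\}$.

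Under the null distribution, each coordinate $j$ independently has a uniformly random owner $o_j\in\{1,2\}$. The owner's bit is fair and the other bit is zero. Planting $j$ sets $v(j)=v'(j)=1$. The planted instance is realizable, and every other expert has average loss at least $1/3$ in each of the first $k$ rounds.

Group privacy gives $I(v,v';W\mid o)\le mk\varepsilon$. Since the coordinates are independent given $o$,
$$\sum_jI\big(v(j),v'(j);W\mid o\big)\le mk\varepsilon.\tag{2}$$
Fix $j$ and the other owners $o_{-j}$. Let $Q_{ab}$ be the transcript density when $(v(j),v'(j))=(a,b)$, and put
$$\sigma=\mathrm{TV}(Q_{10},Q_{00})+\mathrm{TV}(Q_{01},Q_{00}).$$
By Pinsker's inequality, the information between a fair bit and an observation is at least half the squared total variation distance between the two conditional laws. The $j$th term of (2) is therefore at least $\mathbb E\sigma^2/8$.

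The rectangle property gives $Q_{11}Q_{00}=Q_{10}Q_{01}$. Since $(1-rs)_+\le(1-r)_++(1-s)_+$ for $r,s\ge0$, we obtain $\mathrm{TV}(Q_{11},Q_{00})\le\sigma$. The null law given $o_{-j}$ is $\frac12Q_{00}+\frac14Q_{10}+\frac14Q_{01}$, which is within $\sigma/4$ of $Q_{00}$.

On average over $j$, the planted and null laws are thus within $\frac54\sqrt{8mk\varepsilon/d}\le\frac14$. Hence $x_t$ equals the planted expert with probability at most $3/4$, and the regret is at least $k/12$. Together with the constant lower bound, this proves the second claim of the theorem.

**Step 2: the term involving $\varepsilon L^\star$.** Let $K=\min\{L^\star,d/(2^{14}\varepsilon\ln d)\}$. We prove a lower bound of order $\min\{T,\gamma\sqrt{K/\varepsilon}\}$.

If $K\le\max\{1,\gamma^2/\varepsilon\}$, then $\gamma\sqrt{K/\varepsilon}\le1+\gamma^2/\varepsilon$, and the preceding bounds suffice. Otherwise, use Appendix B.1 with
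$$k=\lfloor K\rfloor,\qquad \beta=\frac{\gamma}{\sqrt{128k\varepsilon}}\le1,\qquad p=\frac12,\qquad p'=\frac{1+\beta}2.$$
All resulting sequences are $L^\star$-realizable because $k\le L^\star$. Pinsker's inequality, independence of the coordinates and group privacy give
$$\sum_j\mathbb E_0y_{ij}^2\le2\beta^2I(v_i;W)\le2\beta^2k\varepsilon.$$
So $\Phi\le1/64$. By Lemma 1, $x_t$ misses a uniformly planted expert with probability at least $1/4$.

Hoeffding's lemma gives $\mathbb E\max_{j'}(\bar v(j')-\mathbb E\bar v(j'))\le\sqrt{\ln d/(2m)}$ under each $P_j$. In each of the first $k$ rounds, the expected excess loss over the planted expert is therefore at least
$$\frac\beta8-\sqrt{\frac{\ln d}{2m}}\ge\frac\beta{16}.$$
The regret is at least $k\beta/16=\Omega(\gamma\sqrt{K/\varepsilon})$. This is within a factor $O(\sqrt{\ln d})$ of $\frac\gamma\varepsilon\sqrt{\min\{\varepsilon L^\star,d\}}$.

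**Step 3: the remaining terms.** Theorem 1 supplies $1+\sqrt{L^\star}$. The term $\gamma/\varepsilon$ follows from Theorem 1 if $\gamma\le1$, and from Step 1 otherwise. ∎

## Appendix C: Algorithms and Proofs for the Upper Bounds

Set $\eta=(1+L^\star)^{-1/2}$. We use two standard tools.

**Counters [16, 17].** The prefix sums of a stream in $[0,1]$ can be released online with $\varepsilon'$-DP and with errors independent of the stream. After padding with fresh noise, every error, including the one at time zero, is a sum of exactly $\Lambda$ independent $\mathrm{Lap}(\Lambda/\varepsilon')$ variables. The average error of $m'\le m$ independent counters is $\tilde O(1/(\sqrt{m'}\varepsilon'))$ at all times w.h.p. The same bound holds for the expected maximum of $\tilde O(1)$ such averages.

**Sparse vector and noisy maximum [18].** For at most $T$ queries of constant sensitivity, AboveThreshold is $\varepsilon'$-DP. W.h.p. it passes only queries that are at most its threshold plus $O(\Lambda/\varepsilon')$, and stops only at a query that is at least its threshold minus $O(\Lambda/\varepsilon')$. Report Noisy Max is $\varepsilon'$-DP and w.h.p. selects, among $d$ scores of constant sensitivity, one within $O(\Lambda/\varepsilon')$ of the maximum.

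### C.1 Selecting a few experts

Let $L$ denote either some $L_i$ or $\bar L$. A *schedule* is a list of pairs $(\tau,j)$, meaning that expert $j$ is announced after round $\tau$. It always contains $(0,1)$. Its announcement times divide the rounds into segments.

An expert sequence *obeys* the schedule if it is constant on each segment and uses only experts already announced. The *benchmark* $b(t)$ is the least loss through round $t$ of any such sequence. It has $b(0)=0$ and increments in $[0,1]$. For a fixed schedule it has sensitivity at most one, and adding pairs cannot increase it.

Given a benchmark, put $G_j(t)=b(t)-L(j,t)$. An *alarm* with set $S\subseteq[d]$ and threshold $\theta$ fires at most once, announcing an expert in $S$. It is *$\alpha$-correct* if both of the following hold.

1. If it announces $j$ at time $t$, then $G_j(t)\ge\theta-\alpha$.
2. If $G_j(t)\ge\theta+\alpha$ for some $j\in S$, then it has fired by time $t$.

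> **Algorithm 2: Select$(B)$, for $B\ge32\Lambda$**
>
> Put $B_r=T(1-\frac1{8\Lambda})^r$ and $\Delta_r=B_r/(8\Lambda)$. Concurrently run a stage $r\ge0$ for each $B_r>B$:
>
> 1. Let $b_r$ be the benchmark of the schedule produced by stages $0,\dots,r-1$.
> 2. For each $q\in[\Lambda]$, draw $C\Lambda$ independent sets, including each expert independently with probability $2^{-q}$. Here $C$ is a large constant.
> 3. For each set, run alarms relative to $b_r$ at thresholds $\Delta_r,2\Delta_r,\dots,4\Lambda\Delta_r$.

There are at most $N=O(\Lambda^5)$ alarms. No stage uses information from a later stage.

**Lemma 2.** W.h.p. the following implication holds for every stage $r$. If $b_r(t)\le\min_jL(j,t)+B_r$ for all $t$, and the alarms of stage $r$ are $(\Delta_r/4)$-correct, then $b_{r+1}(t)\le\min_jL(j,t)+B_{r+1}$ for all $t$.

*Proof.* Condition on the complete runs of the earlier stages. This fixes $G_j(t)=b_r(t)-L(j,t)$. Write $\Delta=\Delta_r\ge4$.

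Let $t^*$ be the first time at which $\max_jG_j(t)\ge B_r/2=4\Lambda\Delta$. Before $t^*$, or if there is no such time, the conclusion follows from $b_{r+1}\le b_r$. Otherwise define
$$E_k=\Big\{j:\max_{t\le t^*}G_j(t)\ge4k\Delta\Big\},\qquad 0\le k\le\Lambda.$$
Since $|E_0|=d<2^\Lambda$ and $E_\Lambda\ne\emptyset$, some $k<\Lambda$ has $|E_{k+1}|\ge|E_k|/2$. One of the sampling rates $p$ lies in $(\frac1{4|E_k|},\frac1{2|E_k|}]$. A set $S$ drawn at this rate satisfies $S\cap E_k=\{j\}$ for some $j\in E_{k+1}$ with probability
$$|E_{k+1}|\,p\,(1-p)^{|E_k|-1}\ge\tfrac1{16}.$$
W.h.p. at least one of the sets has this property. Fix such a set and its expert $j$.

Its alarms at thresholds $(4k+1)\Delta$ and $(4k+3)\Delta$ fire at times $t_1,t_2\le t^*$. Both announce a member of $E_k$, so both announce $j$. Since $G_j$ changes by at most one per round, correctness gives
$$\max_{t\le t_1}G_j(t)\le(4k+\tfrac54)\Delta+1,\qquad G_j(t_2)\ge(4k+\tfrac{11}4)\Delta.$$
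Thus $t_1<t_2$ and $G_j(t_2)-G_j(t_1)\ge\Delta$.

Fix $t\ge t^*$. Follow a sequence attaining $b_r(t_1)$ through round $t_1$, then expert $j$ through round $t_2$, and then a sequence attaining $b_r(t)$. The result obeys the enlarged schedule. Its last part has loss at most $b_r(t)-b_r(t_2)$. Hence
$$b_{r+1}(t)\le b_r(t_1)+L(j,t_2)-L(j,t_1)+b_r(t)-b_r(t_2)\le b_r(t)-\Delta.$$
Since $B_{r+1}=B_r-\Delta$, the conclusion follows. ∎

The bound for $r=0$ is automatic because $B_0=T$. If all alarms are correct, the final benchmark is therefore at most $\min_jL(j,t)+B$ at all times, w.h.p.

**Tracking a benchmark.** When a pair $(\tau,j)$ is announced, each participating client starts a counter for its later losses on $j$, with budget $\varepsilon/(10(N+1))$. The loss of an available expert on a segment is a difference of two counter values. Minimizing in each segment and summing estimates the benchmark. W.h.p. the error is $\tilde O(1/\varepsilon)$ for one client, and $\tilde O(1/(\sqrt m\,\varepsilon))$ for the pooled losses. The estimate $\hat b_r$ uses only the initial pair and pairs from stages before $r$.

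### C.2 Follow and Local

Consider a group of $m'\in\{1,m\}$ clients. An *option* proposes an expert to each of them in each round. Suppose there are at most $n=\tilde O(1)$ segments, with $n$ options in each. Segments and proposals are announced in time and do not depend on the randomness of Follow.

At the start of a segment, Follow has each client start a fresh counter for each option, with budget $\varepsilon/(10n)$. In each round, it selects an option with probability proportional to $\exp(-\eta z)$, where $z$ is the average of that option's counters. The segments are disjoint, so the total budget is $\varepsilon/10$.

**Lemma 3.** Fix the segments and options. Let $b(t)$ be the least average loss through round $t$ obtainable with one option per segment. For every fixed $t$, the expected average loss of Follow through round $t$ is at most
$$(1+\eta)b(t)+\tilde O\Big(\frac1\eta+\frac1{\sqrt{m'}\,\varepsilon}\Big).$$

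*Proof.* Within a segment, the vector of average counter errors has the same law in every round. The expected loss is unchanged if we replace these vectors by a single draw $\xi$.

The algorithm then becomes exponential weights with initial weights $e^{-\eta\xi}$. Apply $e^{-\eta l}\le1-(1-e^{-\eta})l$ to the total weight in each round. Against an option of loss $A$ on any prefix of the segment, this bounds the algorithm's loss by
$$\frac{\eta}{1-e^{-\eta}}\Big(A+2\|\xi\|_\infty+\frac{\ln n}\eta\Big).$$
Use $\eta/(1-e^{-\eta})\le1+\eta$, take expectations, and sum over segments. ∎

Local runs Select on $L_i$. Each alarm applies AboveThreshold to $\max_{j\in S}G_j(t)$, which has sensitivity two, and then chooses its expert by Report Noisy Max. Each mechanism has budget $\varepsilon/(20N)$. For a suitable $B=\tilde O(1/\varepsilon)$, all alarms are correct w.h.p.

Let $b^i$ be the final benchmark. The client publishes its tracked estimate $c_i$, and runs Follow on the announced experts to generate proposals. Lemmas 2 and 3 give the following guarantee.

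**Lemma 4.** There is $H=\tilde O(1/\varepsilon)$, with $H\ge1/\varepsilon$, such that w.h.p., for all $i$ and $t$,
$$b^i(t)\le\min_jL_i(j,t)+H,\qquad |c_i(t)-b^i(t)|\le H.\tag{3}$$
Given the schedule, the expected loss of Local through any fixed round $t$ is at most $(1+\eta)b^i(t)+H+\tilde O(1/\eta)$.

### C.3 Estimate

Fix public offsets $c_i(t)$. Write
$$u_i(j,t)=L_i(j,t)-c_i(t),\qquad a(j,t)=\frac1m\sum_i|u_i(j,t)|.$$

**Lemma 5.** There is $\kappa=\tilde O(1)$, with $\kappa\ge1$, such that with budget $\varepsilon/10$ the server can compute online estimates satisfying, w.h.p. for all $j$ and $t$,
$$|\hat L(j,t)-\bar L(j,t)|\le\kappa\Big(\frac{\gamma^2}\varepsilon+\frac\gamma\varepsilon\sqrt{1+\min\{\varepsilon a(j,t),d\}}\Big).$$

*Proof.* Let $D=\lceil\log_2d\rceil$ and $k_s=\min\{2^s,d\}$ for $0\le s\le D$. Client $i$ draws a public random ordering of the experts. Let $A_{i,s}$ be its first $k_s$ elements. For each $s$ and each $j\in A_{i,s}$, the client runs a counter for $j$ with budget $\varepsilon/(10(D+1)k_s)$.

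For the analysis, generate counters for all $i,j,s$, including those that are not released. W.h.p. all level-$s$ errors are at most $k_sh$, where $h=\tilde O(1/\varepsilon)$, and all client averages of level-zero errors are $\tilde O(1/(\sqrt m\,\varepsilon))$. Condition on noise values with these properties. The orderings remain independent and uniform.

Fix $j,t$, and let $\tilde u_{i,s}$ be the level-$s$ counter minus $c_i(t)$. Set $Y_{i,0}=\tilde u_{i,0}$, and for $s\ge1$ set
$$Y_{i,s}=\tilde u_{i,s}\,\mathbf 1\{|\tilde u_{i,s}|>2k_sh\}.$$
The estimate is
$$\hat L(j,t)=\bar c(t)+\frac1m\sum_i\Big[Y_{i,D}+\sum_{s<D}\frac d{k_s}\mathbf 1\{j\in A_{i,s}\}(Y_{i,s}-Y_{i,s+1})\Big].$$
It uses only released values, because the sets are nested and $A_{i,D}=[d]$. Its expectation over the orderings telescopes to $\bar c(t)+\frac1m\sum_iY_{i,0}$. This is within $\tilde O(1/(\sqrt m\,\varepsilon))$ of $\bar L(j,t)$.

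We have $|Y_{i,s}-u_i|\le3k_sh$, so $|Y_{i,s}-Y_{i,s+1}|\le9k_sh$. For $s\ge1$, this difference is zero unless $|u_i|>k_sh$. The $(i,s)$ summand is therefore bounded in absolute value by $9dh$, and its second moment is at most
$$81dh\big(h+\min\{|u_i|,dh\}\big).$$
For each $s$, the summands are independent across clients. By Bernstein's inequality, their average deviates from its mean by at most
$$O\Big(\gamma^2h\Lambda+\gamma\sqrt{\Lambda h\,(h+\min\{a(j,t),dh\})}\Big)$$
w.h.p. Sum over $s$ and take a union bound over $j,t$. ∎

### C.4 Global

Global$(V)$ runs Select on $\bar L$, with $B$ chosen in the next proof. An alarm fires as soon as some $j\in S$ satisfies $\hat b_r(t)-\hat L(j,t)\ge\theta$, and it announces such a $j$. All clients then run Follow together on the announced experts.

**Lemma 6.** Put $g(j,t)=\bar L(j,t)-\min_{j'}\bar L(j',t)$. Suppose the offsets satisfy $a(j,t)\le V+g(j,t)$ for all $j,t$. Then w.h.p. the final benchmark of Global$(V)$ at time $T$ is at most $\min_j\bar L(j,T)+\tilde O(\Psi(V))$.

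*Proof.* By Lemma 5 and the arithmetic–geometric mean inequality,
$$|\hat L-\bar L|\le\kappa\Psi(V)+\kappa\gamma\sqrt{g/\varepsilon}\le\kappa\Psi(V)+\frac{32\Lambda\kappa^2\gamma^2}{\varepsilon}+\frac g{128\Lambda}.$$
Including the tracking error, $\hat G_j=\hat b_r-\hat L(j,\cdot)$ satisfies
$$|\hat G_j-G_j|\le e_0+\frac g{128\Lambda}$$
for a known $e_0=\tilde O(\Psi(V))$ with $e_0\ge1$. Choose $B=128\Lambda e_0$.

Suppose inductively that $b_r\le\min_j\bar L(j,\cdot)+B_r$. Then $g\le B_r-G_j$. Since $B_r>B$,
$$|\hat G_j-G_j|\le\frac{\Delta_r}8-\frac{G_j}{128\Lambda}.$$
If $G_j\ge0$, the error is at most $\Delta_r/8$. If $G_j<0$, then $\hat G_j\le\Delta_r/8$, which is below every threshold. Thus all alarms of stage $r$ are $(\Delta_r/4)$-correct, and Lemma 2 completes the induction. ∎

### C.5 Proofs of Theorems 3 and 4

**Privacy.** Each client takes part in at most ten components, each with budget $\varepsilon/10$:

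- alarms, tracking and Follow in each of two copies of Local;
- Estimate;
- tracking and Follow in Global;
- the final Follow.

The underlying mechanisms can be ordered so that each depends only on the losses and the outputs of earlier mechanisms. Within Select, order them by stage. Since the losses are fixed in advance, running them concurrently gives the same law as running them in this order. Each record belongs to one client, so adaptive composition proves $\varepsilon$-privacy. The algorithm of Theorem 4 uses a subset of these components.

For the regret bounds, let $j^\star$ minimize $\bar L(j,T)$ and put $M=\bar L(j^\star,T)\le L^\star$. Our choice of $\eta$ gives $\eta M+1/\eta=O(1+\sqrt{L^\star})$.

**Regret in Theorem 4.** With zero offsets, $a(j,t)=\bar L(j,t)\le L^\star+g(j,t)$. Lemmas 6 and 3 bound the expected average loss by $(1+\eta)M+\tilde O(1/\eta+\Psi(L^\star))$. This proves the theorem.

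**Regret in Theorem 3.** If $\gamma>1/(20\kappa)$, Lemma 4 gives regret $\tilde O(1+\sqrt{L^\star}+1/\varepsilon)$, which is the claimed bound.

Otherwise, condition on the first local schedules, the offsets, the estimates and the global schedule, and assume their high-probability guarantees. This fixes $t_0$. It leaves the randomness of every Follow routine, and of the restarted Local, untouched.

By (3), every residual satisfies $u_i\ge-2H$. Consequently,
$$a(j,t)\le\bar u(j,t)+4H.\tag{4}$$
Put $\hat u=\hat L-\bar c$. Using Lemma 5, $\kappa\gamma\le1/20$ and $H\ge1/\varepsilon$, we get
$$|\hat u-\bar u|\le\kappa\gamma\Big(\frac2\varepsilon+a\Big)\le\frac{H+a}{10}\le\frac{5H+\bar u}{10}.\tag{5}$$

*Case 1: $t_0$ exists.* Since $\hat u(j^\star,t_0)\ge6H$, inequality (5) gives $\bar u(j^\star,t_0)\ge5H$. By (3),
$$\frac1m\sum_ib^i(t_0)\le\bar L(j^\star,t_0)-4H.$$
Apply Lemma 4 before and after the restart. The expected average loss of Option 1 is at most
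$$(1+\eta)\big(\bar L(j^\star,t_0)-4H\big)+(1+\eta)\big(M-\bar L(j^\star,t_0)+H\big)+2H+\tilde O(1/\eta).$$
This is at most $(1+\eta)M+\tilde O(1/\eta)$.

*Case 2: $t_0$ does not exist.* At every time, some expert has $\hat u<6H$. By (5), $\min_j\bar u(j,t)\le8H$. Then (4) gives $a(j,t)\le12H+g(j,t)$ for all $j,t$, so Lemma 6 applies. Since $\Psi(12H)=\tilde O(1+\gamma/\varepsilon)$, Lemma 3 bounds the expected average loss of Option 2 by
$$(1+\eta)M+\tilde O(1/\eta+\gamma/\varepsilon).$$

In either case, one option has conditional expected loss at most this last quantity. The expected minimum of the two losses is no larger. Both options are generated independently of the final Follow, so Lemma 3 bounds the expected average loss of Fed-Residual by
$$(1+\eta)^2M+\tilde O(1/\eta+\gamma/\varepsilon).$$
Subtracting $M$ gives regret $\tilde O(1+\sqrt{L^\star}+\gamma/\varepsilon)$. ∎
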